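# Decomposing Attention into Positional and Symbolic Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head is *positional* if it selects keys by where they are, and *symbolic* if it selects them by what they contain. Urrutia et al. (2025) introduced these notions and conjectured that every head can be decomposed into heads of the two pure types. We settle this conjecture and show that the answer depends on the regularity of the decomposition. With continuous components it is true: every $d$-dimensional head is exactly a composition of $d+8$ pure heads, on all inputs of all lengths. With smooth components it is false: a single head with standard Rotary Positional Encoding (RoPE) has no such decomposition, at any depth or width. If symbolic heads read their keys from the tokens, an exact smooth decomposition at length $n$ needs size $\Omega(\sqrt n)$. If queries are also read from the tokens, the optimal size is $\Theta(n)$. Neither bound depends on depth. Finally, we study approximate decompositions that tolerate noise, and show that their cost is governed by a maximum-weight matching between symbols and positions.

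## 1 Introduction

> "I say two, because the state of my own knowledge does not pass beyond that point."
>
> — *Robert Louis Stevenson, The Strange Case of Dr. Jekyll and Mr. Hyde.*

Attention heads in trained Transformers tend to specialize. Some look at particular locations, while others search for particular content. In models using RoPE (Su et al., 2024), the two roles are carried by different frequency bands (Barbero et al., 2024). Urrutia et al. (2025) made the distinction precise through invariance and equivariance under permutations of the keys, and proved that a head can have both properties only by attending uniformly.

This dichotomy now informs both the analysis and the design of models. On multi-hop tasks, successful learning coincides with heads becoming pure (Urrutia et al., 2026). Recent architectures assign the two roles to separate layers or heads (Yang et al., 2025; Shi et al., 2026). It therefore matters whether anything is lost in the separation. Urrutia et al. (2025) close with the informal conjecture that the two behaviors are the building blocks of every head, and suggest that such a theory could guide architecture design.

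The conjecture raises three questions:

- Is every head a composition of purely positional and purely symbolic heads?
- Can the composition use smooth components, and how large must it be?
- Which property of a head decides whether it has an approximate decomposition that survives noise?

**Contributions.** We address all three questions. The work is theoretical, and proofs are in the Appendix.

1. We prove the conjecture in the model in which it was posed. Three layers with $d+8$ pure heads in total reproduce any $d$-dimensional head exactly, at all lengths, without a start token or positional embeddings (Theorem 1).

2. We disprove it for smooth components. The counterexample is any nondegenerate RoPE head with the usual frequencies. When symbolic heads use tokens as keys, we obtain polynomial size lower bounds at unrestricted depth, one of which is tight in $n$ (Theorem 2).

3. We introduce the *mixing number* $M$ of a head on a prompt. One positional and one symbolic head reproduce it under noise of order $1/M$. This is optimal, and constant noise forces depth logarithmic in $M$ for token-keyed networks with boundedly many heads per layer (Theorem 3).

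4. We determine, up to a constant factor, the depth that noisy token-keyed networks need for the partial induction task. One mixed head solves this task, yet for these networks it is as hard as any task (Theorem 4).

### 1.1 Related Work

**Pure heads.** Urrutia et al. (2025) show that partial induction cannot be solved by a single simple pure head. Urrutia et al. (2026) give further single-head separations and decompose two specific tasks into pure steps. Back de Luca et al. (2024) study deep networks whose attention depends on positions alone. We know of no earlier general decomposition theorem, or lower bound against arbitrary combinations of both head types.

**Recovering position from content.** Causal models without positional encoding (NoPE) can infer positions (Haviv et al., 2022). The closest result to Theorem 1 is that of Kazemnejad et al. (2023), who use a start token to write positions into the hidden states and then emulate relative encodings. We borrow the idea of writing positions into keys. Without a start token this is impossible on constant sequences (see Gelberg et al., 2025), and our construction has to remain exact and continuous there.

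**Lower bounds for deep Transformers.** Chen et al. (2024) prove an $n^{2^{-4\ell}}$ width bound for general $\ell$-layer decoders with finite precision. Our setting differs: the heads are pure, and Theorem 2 concerns exact real computation. In exchange, the bounds do not decay with depth.

**Sources of the techniques.** The contrast between Theorems 1 and 2 parallels Hilbert's thirteenth problem, where continuous superpositions exist (Kolmogorov, 1957) and smooth ones do not (Vitushkin, 1954). We use neither result. Counting transcendence degree goes back to Motzkin and Belaga (see Bürgisser et al., 1997, Chapter 5), and derivations are a classical tool for exponentials (Ax, 1971). Our lower bounds under noise adapt the sensitivity method for parallel machines (Cook et al., 1986; Nisan, 1991). Sensitivity has also been studied for attention (Hahn, 2020) and for functions of permutations (Dafni et al., 2021).

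## 2 Preliminaries

We use the attention model of Urrutia et al. (2025).

**Definition 1 (Attention head).** A $d$-dimensional head $H$ consists of continuous maps $L:(\mathbb R^d\times\mathbb N)^2\to\mathbb R$, $\mathrm{Val}:\mathbb R^d\to\mathbb R^d$ and $F:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$. On an input $\bar x=(x_1,\dots,x_n)$, its output at position $i$ is $F(a_i,x_i)$, where the *attention vector* is
$$a_i=\frac{\sum_{j\le i}\exp L(x_i,i,x_j,j)\,\mathrm{Val}(x_j)}{\sum_{j\le i}\exp L(x_i,i,x_j,j)}.$$

In a *RoPE head*, $\mathrm{Val}=V$ is linear and $L(x_i,i,x_j,j)=\langle U^jKx_j,U^iQx_i\rangle$. Here $U$ is a direct sum of plane rotations, whose angles we call the angles of the head.

**Networks.** In a network, the state $h_j$ at position $j$ starts as the token $x_j$. A layer consists of several heads, each with logits $L(h_i,i,h_j,j)$ and values $\mathrm{Val}(h_j)$ of some finite dimension. The layer appends their attention vectors to the state. The output at $i$ is a function of the final state $h_i$. All maps are continuous.

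Because these maps are otherwise arbitrary, they absorb MLPs, residual connections and normalization. Conversely, after padding the input with zeros, a network is a composition of heads as in Definition 1.

The *size* $T$ of a network is the sum of the value dimensions of all its heads. MLP width and depth cost nothing. A network is *smooth* if its maps are $C^\infty$ near every argument at which they are evaluated. Bilinear logits, GELU, SwiGLU and regularized RMSNorm are all smooth.

**Definition 2 (Pure, decoupled and static networks).** A network is *pure*, *decoupled* or *static* if each of its heads has, for $j<i$, logits of one of the two forms in the corresponding row.

| Network | Positional head | Symbolic head |
|---|---|---|
| pure | $L(h_i,i,j)$ | $L(h_i,i,h_j)$ |
| decoupled | $L(h_i,i,j)$ | $L(h_i,i,x_j)$ |
| static | $L(x_i,i,j)$ | $L(x_i,i,x_j)$ |

The logit for $j=i$ is any function of $(h_i,i)$, or of $(x_i,i)$ in a static network. In decoupled and static networks we also let the value and output maps depend on the position.

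The heads of a pure network act positionally, or symbolically, on every input in the sense of Urrutia et al. (2025), whose definition likewise leaves $j=i$ free. A symbolic head in a pure network can still select by position if an earlier layer has written position into its keys. Decoupled networks exclude this, while allowing each query to depend on earlier answers. In a static network, every attention pattern is invariant or equivariant under permutations of the preceding tokens of the prompt itself.

## 3 Continuous decompositions

The conjecture holds in a strong form.

**Theorem 1 (Decomposition theorem).** *For every $d$-dimensional head $H$ there is a pure network with three layers and $d+8$ heads whose output equals that of $H$ at every position of every input of every length. If the length is bounded in advance, four positional and two symbolic heads suffice.*

Applying the theorem to each head in turn shows that every Transformer is equivalent to a pure one.

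The construction splits each unnormalized attention weight in two. The first part is the weight that position $j$ would receive if it held the token $x_1$, and this is positional. The remainder vanishes whenever $x_1=\dots=x_j$. In all other cases, positional heads can make $j$ recoverable from the state, so the remainder is a function of the query and the key alone.

The maps obtained in this way are only continuous, and the symbolic heads read positions from their keys. We next examine what happens without these two freedoms.

## 4 Smooth decompositions

Call a RoPE head *nondegenerate* if $Q$ and $K$ are surjective, $V\ne0$, and $e^{\mathrm i\theta}$ is transcendental for at least one of its angles $\theta$. The last condition holds for all but countably many $\theta$. By the Hermite–Lindemann theorem it holds for every nonzero algebraic $\theta$, and hence for every standard angle $10000^{-2t/d}$.

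**Theorem 2 (Lower bounds at every depth).** *Suppose that a smooth network of size $T$, of any depth, outputs the attention vector $a_n$ of a nondegenerate RoPE head on all inputs of length $n\ge2$.*

1. *If the network is pure, then $n-1\le2^{5T+1}$.*
2. *If it is decoupled, then $n-1\le12T^2$.*
3. *If it is static, then $n-1\le4T+2$.*

*In particular, no finite composition of smooth pure heads computes this attention vector at all lengths.*

Part 3 is tight up to a factor $O(d)$. One uniform head that places $x_j$ in the $j$-th block of its value space copies the whole prompt with $T=nd$.

The reason for the theorem is that RoPE applies a different exponential function to the token at each position, and these functions are algebraically independent. A symbolic head supplies one function for all positions. A positional head supplies only linear combinations of values that were computed before the query arrived. In the static case, a count of transcendence degrees turns this into a proof. When queries depend on earlier answers, we use derivations to linearize the network's dependence on the query, and then compare many queries at once.

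**The role of the angles.** Parts 2 and 3 need an arithmetic hypothesis. If $U^P$ is the identity, there is a smooth static decomposition of size $2P(d+1)$ that works at all lengths (Appendix B.4).

**The role of a start token.** Part 1 uses the fact that Definition 1 has no start token. With one, the method of Kazemnejad et al. (2023) writes positions into the keys smoothly. Parts 2 and 3 show that giving absolute positions to every value and every query is no substitute for this.

## 5 Approximate decompositions under noise

Theorem 2 concerns exact computation. We now allow errors in the output and drop smoothness, but require stability.

Give the value space of each head any norm in which its values lie in the unit ball. An *$\varepsilon$-perturbed run* adds an arbitrary vector of norm at most $\varepsilon$ to every attention vector. A network meets a specification *under noise $\varepsilon$* if every such run does. Value dimensions are unrestricted in this section.

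### 5.1 The mixing number

Fix a head $H$ and distinct tokens $z_1,\dots,z_m,q$. For $\pi\in S_m$, consider the prompt
$$\bar x^\pi=(\text{preamble},\,z_{\pi(1)},\dots,z_{\pi(m)},\,q).$$
The preamble is either empty or the fixed list $z_1,\dots,z_m$. We call the $m$ permuted positions *slots*.

Let $E(k,j)$ be the exponential of the logit that the final query gives to $z_k$ in slot $j$. Let $Z(\pi)$ be the softmax denominator of that query, and put $Z_*=\min_\pi Z(\pi)$. Let $A^\pi$ be the distribution of its attention over the tokens, that is, its attention vector with one-hot values.

**Definition 3 (Mixing number).**
$$M=\max_{\pi\in S_m}\ \sum_{j=1}^m\min\Big\{1,\frac{E(\pi(j),j)}{Z_*}\Big\}.$$

Two assignment problems compute $M$ in polynomial time. Since $M\le\max_\pi Z(\pi)/Z_*$, pure heads have $M\le1$. For the same reason, a RoPE head with all angles in $[0,\theta]$ has
$$M\le\exp\big(n\theta\,\|Qq\|\max_k\|Kz_k\|\big).$$
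At the other extreme, one rotary plane with large logits attains $M=m$ when the key of each $z_k$ aligns with the query only in slot $k$.

**Theorem 3 (The cost of mixing).** *Let $H$ be any head, and measure errors in the $\ell_1$ norm.*

1. *If $\varepsilon\le1/(12M)$, a one-layer static network with one positional and one symbolic head outputs $A^\pi$ for every $\pi$, with error at most $12\varepsilon M$ under noise $\varepsilon$.*
2. *Suppose a decoupled network with $\ell$ layers of at most $r$ heads outputs $A^\pi$ for every $\pi$, with error less than $1/4$ under noise $\varepsilon\in(0,1]$. If $\ell=1$ or the preamble is present, then*
$$M\le6\,(1+4r/\varepsilon)^\ell+22.$$

Thus, for large $M$ and error $1/5$, the noise that a parallel pair of pure heads can tolerate is $\Theta(1/M)$. Moreover, on prompts with a preamble, a family of heads has decoupled decompositions with error $1/5$, a bounded number of heads and a fixed noise level if and only if its mixing numbers are bounded.

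The two parts are the two sides of Egerváry's min–max theorem. A weighted cover of the symbol–position matrix by rows and columns gives a symbolic and a positional head. A heavy matching gives many disjoint rearrangements of the prompt, and the network cannot notice all of them.

The preamble accounts for the causal mask. Without it, a symbolic head at an intermediate position can test whether a token has appeared yet, which already combines symbol and position.

### 5.2 The partial induction task

In this task of Urrutia et al. (2025), the prompt is a sequence of pairs $\sigma\#i$ followed by a query $\sigma\#$. The answer is the last pair carrying the queried symbol. We use only the symbols $a,b$ and the integers $0,1$.

**Theorem 4.** *Let $n=4G+2$ and $0<\varepsilon\le1/4$. One head with two RoPE angles solves partial induction at length $n$ under noise $\varepsilon$. The least depth $\ell$ of a decoupled network with $r$ heads per layer that does so satisfies*
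$$\frac{\log G}{\log(1+4r/\varepsilon)}\ \le\ \ell\ \le\ \left\lceil\frac{\log n}{\log\big(1+r\lfloor1/(4\varepsilon)\rfloor\big)}\right\rceil .$$
*The upper bound holds for every task over a finite vocabulary.*

The two denominators differ by a factor of at most six. For a fixed noise level and a fixed number of heads per layer, replacing this one mixed head takes $\Theta(\log n)$ layers, however wide they are.

## 6 Conclusions and future directions

Positional and symbolic heads generate all of attention, as conjectured. Consequently, knowing that every head is pure with respect to its own input places no restriction on the function a model computes. Restrictions appear once the components are smooth or the symbolic keys are tokens. A single RoPE head then has no exact smooth decomposition of bounded size, and the mixing number identifies the heads with small, stable, token-keyed decompositions.

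Several questions remain. We do not know whether parts 1 and 2 of Theorem 2 are tight. Our polynomial bounds and our bounds under noise do not cover symbolic keys computed from hidden states, as in induction heads. Such keys can carry position, so an extension would have to quantify how much of it they carry. It would also be useful to measure the mixing number in trained models, alongside the positional and symbolic scores.

## Appendix A Proofs of Section 3

### A.1 Two lemmas

**Lemma 1.** *Let $X$ be a finite disjoint union of Euclidean spaces, and let $\Phi:X\to\mathbb R^D$ be continuous and proper. If a continuous map $f:X\to\mathbb R^t$ is constant on the fibres of $\Phi$, then $f=\tilde f\circ\Phi$ for a continuous map $\tilde f:\mathbb R^D\to\mathbb R^t$.*

*Proof.* The proper map $\Phi$ is closed. So its image is closed, and $\Phi$ is a quotient map onto it. Hence $f$ descends to a continuous map on the image, which extends by Tietze's theorem. ∎

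All heads in the construction use the value
$$\nu_j=\big(x_j,\ \|x_j\|^2,\ \mathrm{Val}(x_j),\ \|\mathrm{Val}(x_j)\|^2\big).$$
We specify a head at query $i$ by positive unnormalized weights $\omega_j$ for $j<i$, and a *self weight* for $j=i$. Expanding squares shows that the averages under such a head of
$$\|x_j-x_i\|^2\qquad\text{and}\qquad\delta_j:=\|\mathrm{Val}(x_j)-\mathrm{Val}(x_i)\|^2$$
are fixed continuous functions of $x_i$ and the attention vector.

Call position $i$ *flat* if $x_1=\dots=x_i$. This happens exactly when the first of these averages is zero.

**Lemma 2.** *Suppose two heads have the same weights $\omega_j$ for $j<i$, and self weights $1$ and $2$. If $i$ is not flat, then $x_i$ and the two attention vectors determine $\Omega=\sum_{j<i}\omega_j$ and $\sum_{j<i}\omega_j\nu_j$.*

*Proof.* The two averages of $\|x_j-x_i\|^2$ are positive and have ratio $(\Omega+2)/(\Omega+1)$, which determines $\Omega$. To get the sum, multiply the first attention vector by $\Omega+1$ and subtract $\nu_i$. ∎

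### A.2 Proof of Theorem 1

**First layer.** Heads 1 and 2 have $\omega_j=1$ and self weights $1$ and $2$. Head 3 gives weight $2$ to the first position and weight $1$ to all others. All three are positional.

The resulting state $h_j$ determines whether $j$ is flat. If it is, then $x_1=x_j$. If it is not, Lemma 2 determines $j$. Then $x_1$ is determined by the averages $\frac1j\sum_{k\le j}x_k$ and $\frac1{j+1}(x_1+\sum_{k\le j}x_k)$ returned by heads 1 and 3. So $h_j$ always determines $x_1$, and it determines $j$ unless $j$ is flat.

For fixed $i$, the map $(x_1,\dots,x_i)\mapsto h_i$ is proper, because $h_i$ contains the mean of the $\|x_k\|^2$. This remains true after later layers.

**Second layer.** At query $i$, put
$$E_j=\exp L(x_i,i,x_j,j),\qquad E_j^\circ=\exp L(x_i,i,x_1,j),\qquad C=\sum_{j<i}E_j^\circ .$$
Head 4 has weights $E^\circ_j$ and self weight $1$. For fixed $i$ and $j$, Lemma 1 shows that $\log E_j^\circ$ is a continuous function of $h_i$. So head 4 is positional.

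Heads 5 and 6 have self weights $1$ and $2$, and weights
$$\omega_j=E_j-E_j^\circ+C>0 .$$
Fix $i$. The pair $(h_i,h_j)$ determines $x_i$, $x_j$, $x_1$ and $C$. If $j$ is flat then $\omega_j=C$, and otherwise the pair determines $j$. In both cases it determines $\omega_j$.

Apply Lemma 1 with $X=(\mathbb R^d)^i\times[i-1]$ and $\Phi(\bar x,j)=(h_i,h_j)$. It expresses $\log\omega_j$ as a continuous function of $(h_i,h_j)$ that does not involve $j$. So heads 5 and 6 are symbolic.

We claim that the new state determines $a_i$, without knowledge of $i$. If $i$ is flat, then $a_i=\mathrm{Val}(x_i)$. Otherwise the state determines $i$, $C$ and $E_i$, and
$$\sum_{j<i}E_j\,(1,\nu_j)=\sum_{j<i}\omega_j\,(1,\nu_j)+\sum_{j<i}E^\circ_j\,(1,\nu_j)-C\sum_{j<i}(1,\nu_j).$$
Lemma 2 gives the first and third sums on the right. Head 4 gives the second, since its denominator is $C+1$. Adding $E_i(1,\nu_i)$ yields the numerator and denominator of $a_i$, which proves the claim.

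For lengths at most $n$, Lemma 1 with $X=\bigsqcup_{i\le n}(\mathbb R^d)^i$ now provides a continuous output map equal to $F(a_i,x_i)$. This proves the six-head statement.

**Third layer.** For unbounded lengths, Lemma 1 no longer applies to the output map. Logits may depend on $i$, however, so we use them to write $a_i$ into the state.

Add symbolic heads 7 and 8 to the first layer, with weights $e^{i\delta_j}$ and self weights $1$ and $2$. Let $\Omega=\sum_{j<i}e^{i\delta_j}$ and $\Delta=\max_{j\le i}\delta_j$. Let $g$ be the average of $\delta_j$ under head 7.

Since $\delta_i=0$, the weights of head 7 are the softmax of $(i\delta_j)_{j\le i}$. The largest is at least $1/i$, so $g\ge\Delta/i$. Their entropy is at most $\ln i$, so
$$i\Delta\le\ln\sum_{j\le i}e^{i\delta_j}\le ig+\ln i,$$
which gives $g\ge\Delta-i^{-1/2}$. Using this bound when $i\Delta^2\ge4$, and the previous one otherwise, we get
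$$g\ge\tfrac14\min\{\Delta,\Delta^3\}.$$

Put $b=a_i-\mathrm{Val}(x_i)$. By convexity, $b_k^2\le\Delta$ for each coordinate $k$. Consider the homeomorphism of $\mathbb R$ given by
$$\varphi(t)=\tfrac1{16}\operatorname{sign}(t)\min\{t^2,t^6\}.$$
Set $r_k=\varphi(b_k)/g$ if $\Delta>0$, and $r_k=0$ otherwise. Then $|r_k|\le1/4$ and $|r_k|\le i\Delta^2/16$. Hence, for fixed $i$,
$$\tau_k=\frac{\Omega+1}{1/2+r_k}-\Omega$$
is a positive continuous function of the input.

The state after the second layer determines $\tau_k$. Indeed, it determines $b$ and $g$, and $\Omega$ is given by Lemma 2 or, at a flat position, equals $i-1$. By Lemma 1 we may therefore define a symbolic head $8+k$, for each $k\in[d]$, with weights $e^{i\delta_j}$ and self weight $\tau_k$. Its average of $\delta_j$ is
$$g_k=\frac{g\,(\Omega+1)}{\Omega+\tau_k}=\frac g2+\varphi(b_k).$$
Thus $b_k=\varphi^{-1}(g_k-g/2)$ is a continuous function of the final state, and it is the same function for all $i$. The network outputs $F(\mathrm{Val}(x_i)+b,\,x_i)$. ∎

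## Appendix B Proofs of Section 4

### B.1 Reduction to scalar tokens

Let $m=n-1$, and let $\theta$ be an angle with $e^{\mathrm i\theta}$ transcendental. Choose $\xi\in\mathbb R^d$ such that $V\xi\neq0$ and $K\xi$ has a nonzero component in the plane of $\theta$. Choose a linear functional $\lambda$ with $\lambda(V\xi)=1$.

We restrict to inputs with $x_j=y_j\xi$ for $j\le m$ and $x_n=q$. Define the linear forms
$$\kappa_j(q)=\langle U^{j-n}K\xi,\,Qq\rangle .$$
**These forms are linearly independent over $\mathbb Q$.** Indeed, since $Q$ is surjective, a rational relation $\sum_jc_j\kappa_j=0$ gives $\sum_jc_jU^{j-n}K\xi=0$. In the plane of $\theta$ this says $\sum_jc_je^{\mathrm ij\theta}=0$, so all $c_j$ vanish.

The network computes the scalar
$$f=\lambda(a_n)=\frac1Z\Big(\lambda(Vq)E_0+\sum_{j\le m}y_je^{\kappa_jy_j}\Big),\qquad Z=E_0+\sum_{j\le m}e^{\kappa_jy_j},\tag{1}$$
where $E_0=\exp\langle Kq,Qq\rangle$. Since $f$ depends on $y$, we have $T\ge1$.

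Write $\alpha_1,\dots,\alpha_T$ for the coordinates of the network's attention vectors at position $n$, in order of layers. Each has the form
$$\alpha_c=\frac{\sum_{j\le n}\omega_{cj}v_{cj}}{\sum_{j\le n}\omega_{cj}},\tag{2}$$
where $\omega_{cj}$ is an exponentiated logit and $v_{cj}$ is a value coordinate. The output $f$ is a smooth function of $(q,\alpha_1,\dots,\alpha_T)$. By causality, $h_j$ and $v_{cj}$ do not depend on $q$ when $j<n$.

We will use the standard fact that exponentials of distinct linear forms are linearly independent over the ring of polynomials.

### B.2 Proof of Theorem 2, part 3

Let $N$ be large. Choose queries $q_1,\dots,q_N$ and scalars $t_1,\dots,t_N$. For each $s\in[N]$, form the context $y_j=t_{s+j}$, with indices modulo $N$. Every scalar then occurs at every position in some context.

If the $t_s$ are linearly independent over $\mathbb Q$, then so are the $mN^2$ forms $\kappa_j(q_r)t_s$ in the variables $(q_1,\dots,q_N)$. Hence no nonzero rational polynomial in the quantities
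$$\exp\big(\kappa_j(q_r)t_s\big),\qquad j\in[m],\quad r,s\in[N],\tag{3}$$
vanishes identically. Each such polynomial is analytic in the $q_r$ and $t_s$, so it vanishes only on a null set. There are countably many of them. For almost every choice, the numbers (3) are therefore algebraically independent over $\mathbb Q$.

Fix such a choice with $t_s\in(0,1)$, and with the $q_r$ so small that $1+\kappa_j(y_j-f)\neq0$ for all $j$ on all $N^2$ pairs of a query and a context. Differentiating (1) gives
$$e^{\kappa_jy_j}=\frac{Z\,\partial f/\partial y_j}{1+\kappa_j(y_j-f)}.\tag{4}$$

Now differentiate (2), writing $\mathrm d$ for the differential in $y$. The self weight depends only on $q$, so
$$\Big(\sum_{j\le n}\omega_{cj}\Big)\mathrm d\alpha_c=\eta_c+\omega_{cn}\,\mathrm dv_{cn},\qquad\eta_c=\sum_{j<n}\big(\omega_{cj}\,\mathrm dv_{cj}+(v_{cj}-\alpha_c)\,\mathrm d\omega_{cj}\big).$$
The form $\mathrm dv_{cn}$ is a linear combination of the $\mathrm d\alpha_{c'}$ with $c'<c$. By induction, at each input there are real numbers $G_1,\dots,G_T$ with
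$$\mathrm df=\sum_cG_c\eta_c.\tag{5}$$

By (4) and (5), all the numbers (3) lie in the field generated by the following.

- The $t_s$, the $\kappa_j(q_r)$, the positional weights for each query, and the $v_{cj}$ with $j<n$ and their partial derivatives for each context. These are $O(N)$ numbers, with $n$ and $T$ fixed.
- For each symbolic head and each pair $(q_r,t_s)$, the weight given to the token $t_s\xi$ and its derivative in $t_s$. These are at most $2TN^2$ numbers.
- For each query and context, the numbers $f$, $Z$, $\alpha_c$ and $G_c$. These are $(2T+2)N^2$ numbers.

Comparing transcendence degrees gives $mN^2\le(4T+2)N^2+O(N)$. Let $N\to\infty$. ∎

### B.3 Proof of Theorem 2, parts 1 and 2

Put $y_j=1+u_j$, and replace every smooth function by its formal Taylor series at $(q,u)=(0,0)$. A bar denotes evaluation at $u=0$. Let $\mathbb F$ be the fraction field of $\mathbb R[[q]]$, so that $\mathbb R[[q,u]]\subset\mathbb F[[u]]$. Write $\mathfrak m=(u_1,\dots,u_m)$.

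Set $N=2T$ and $k=2N$. Let $\rho=2^{5T+1}$ in the pure case and $\rho=8T+2$ in the decoupled case. We assume $m\ge\rho$ and prove that $m\le8T^2+4T$. Both parts follow, because
$$8T+2\le8T^2+4T\le12T^2\le2^{5T+1}.$$

The first lemma removes the dependence of the final query on earlier answers.

**Lemma 3.** *There are series $\mu_1,\dots,\mu_T\in\mathfrak m$ and a real vector space $W\subset\mathbb R[[u]]$, with $1\in W$ and $\dim W\le1+Tm$, such that*
$$f-\bar f\in(\mu_1,\dots,\mu_T)\qquad\text{and}\qquad\mu_c\in\mathbb FW+\mathfrak m^{k+1}\ \text{ for all }c.$$

*Proof.* For $j<n$, let $\omega^*_{cj}$ be the weight $\omega_{cj}$ with the query state $h_n$ replaced by $\bar h_n$ and the key unchanged. Define
$$\mu_c=\sum_{j<n}\omega^*_{cj}(v_{cj}-\bar\alpha_c)+\bar\omega_{cn}(\bar v_{cn}-\bar\alpha_c).$$
By (2), $\mu_c$ vanishes at $u=0$. Let $I$ be the ideal of $\mathbb R[[q,u]]$ generated by the $\mu_c$.

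We show by induction on layers that $h_n\equiv\bar h_n$ modulo $I$. Initially $h_n=q$. If the congruence holds before the layer containing $c$, then $\omega_{cj}\equiv\omega^*_{cj}$ for $j<n$, and also $\omega_{cn}\equiv\bar\omega_{cn}$ and $v_{cn}\equiv\bar v_{cn}$. So (2) gives
$$\Big(\sum_{j\le n}\omega_{cj}\Big)(\alpha_c-\bar\alpha_c)\equiv\mu_c\equiv0 .$$
The first factor has a positive constant term, so it is a unit. Hence $\alpha_c\equiv\bar\alpha_c$, which completes the induction. Applying the output map gives $f-\bar f\in I$.

We take $W$ to be spanned by $1$ and at most $m$ series for each $c$, chosen as follows.

*Positional head.* Here $\omega^*_{cj}\in\mathbb F$, so the $m$ series $v_{cj}$ with $j<n$ suffice.

*Symbolic head in a decoupled network.* Here $\omega^*_{cj}=S(u_j)$ for a single series $S$ over $\mathbb F$. The series $\sum_ju_j^e$ and $\sum_ju_j^ev_{cj}$ for $0\le e\le k$ suffice. There are $2(k+1)=\rho\le m$ of them.

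*Symbolic head in a pure network.* At $u=0$ the first $m$ tokens are equal. Their states remain equal in every layer, since each head averages equal values. Let $\zeta_j$ consist of $u_j$ and the deviations of the earlier attention coordinates at $j$ from their common values at $u=0$. It has at most $T$ entries, all real series in $\mathfrak m$.

Then $\omega^*_{cj}=S(\zeta_j)$ for a single series $S$ over $\mathbb F$. The series $\sum_j\zeta_j^e$ and $\sum_j\zeta_j^ev_{cj}$, for multi-indices with $|e|\le k$, suffice. There are at most $2\binom{T+k}{k}\le\rho\le m$ of them. ∎

The second lemma extracts the contribution of each individual position.

**Lemma 4.** *There are $\beta\in\mathbb F$ and an ideal $J\subset\mathfrak m$ of $\mathbb F[[u]]$ with $2T+1$ generators such that*
$$(u_j+\beta)e^{\kappa_ju_j}\in\mathbb FW+J+\mathfrak m^{k+1}\qquad\text{for all }j\le m.\tag{6}$$

*Proof.* Let $P_j=e^{\kappa_j}\in\mathbb F$. Distinct monomials in the $P_j$ are exponentials of distinct linear forms, so the $P_j$ are algebraically independent over $\mathbb R(q)$. Extend them to a transcendence basis of $\mathbb F$ over $\mathbb R(q)$.

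In characteristic zero, derivations extend to algebraic extensions. So there are derivations $\partial_1,\dots,\partial_m$ of $\mathbb F$ that vanish on $\mathbb R(q)$ and satisfy $\partial_jP_i=\mathbf 1[i=j]$. Let them act on $\mathbb F[[u]]$ coefficient by coefficient. They annihilate $W$ and every $e^{\kappa_iu_i}$, and they preserve $\mathbb FW+\mathfrak m^{k+1}$.

Put $\beta=1-\bar f$ and $\Psi=Z\,(f-\bar f)$. By (1),
$$\Psi=\sum_{i\le m}P_i\,(u_i+\beta)e^{\kappa_iu_i}+E_0\big(\lambda(Vq)-\bar f\big).$$
Therefore
$$\partial_j\Psi=(u_j+\beta)e^{\kappa_ju_j}+(\partial_j\beta)(Z-\bar Z)+c_j\qquad\text{for some }c_j\in\mathbb F.\tag{7}$$

By Lemma 3 we can also write $\Psi=\sum_cg_c\mu_c$. Let $J$ be generated by the $\mu_c$, the $g_c-\bar g_c$, and $Z-\bar Z$. Modulo $J$,
$$\partial_j\Psi=\sum_c\big((\partial_jg_c)\,\mu_c+g_c\,\partial_j\mu_c\big)\equiv\sum_c\bar g_c\,\partial_j\mu_c .$$
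The right side lies in $\mathbb FW+\mathfrak m^{k+1}$. Since $1\in W$, comparison with (7) gives (6). ∎

The third lemma says that an ideal with few generators leaves most variables free.

**Lemma 5.** *Let $\mathbb E$ be a field, and let $J\subset\mathfrak m$ be an ideal of $\mathbb E[[u_1,\dots,u_m]]$ with $g$ generators. There is a set $Y\subset[m]$ with $|Y|\ge m-g$ such that no nonzero polynomial of degree at most $k$ in $(u_j)_{j\in Y}$ lies in $J+\mathfrak m^{k+1}$.*

*Proof.* By Krull's height theorem, the local ring $\mathbb E[[u]]/J$ has dimension at least $m-g$. Its associated graded ring has the same dimension (Matsumura, 1986, §13). That ring is $\mathbb E[u]/\operatorname{in}(J)$, where $\operatorname{in}(J)$ is generated by the lowest-degree forms of the elements of $J$.

Pass to a prime quotient of maximal dimension and choose a transcendence basis among the $u_j$. This gives a set $Y$ of at least $m-g$ variables that are algebraically independent modulo $\operatorname{in}(J)$. If a nonzero polynomial of degree at most $k$ in these variables lay in $J+\mathfrak m^{k+1}$, its lowest-degree form would lie in $\operatorname{in}(J)$, a contradiction. ∎

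**Conclusion of the proof.** Take $N$ independent copies $q^{(1)},\dots,q^{(N)}$ of the query variables, and let $\mathbb E$ be the fraction field of $\mathbb R[[q^{(1)},\dots,q^{(N)}]]$. Each substitution $q\mapsto q^{(r)}$ embeds $\mathbb F$ in $\mathbb E$. It fixes $W$, because $W$ does not involve the query.

Let $J^*$ be generated by the $N$ images of $J$. It has $N(2T+1)$ generators. By (6),
$$\psi_{jr}:=(u_j+\beta^{(r)})\exp\big(\kappa_j^{(r)}u_j\big)\in\mathbb EW+J^*+\mathfrak m^{k+1}\qquad(j\le m,\ r\le N).$$

We claim that $1$ and the $\psi_{jr}$ are linearly independent over $\mathbb E$ modulo $\mathfrak m^{k+1}$. Given a relation, set all variables except $u_j$ to zero. We obtain a series $c_0+\sum_rc_{jr}\psi_{jr}$ whose first $k+1$ coefficients vanish. With $D=\partial/\partial u_j$, this series is annihilated by the operator
$$D\prod_{r=1}^N\big(D-\kappa_j^{(r)}\big)^2 ,$$
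which is monic of order $2N+1=k+1$. So the series is zero. The $\kappa_j^{(r)}$ are distinct and nonzero, hence all $c_{jr}$ vanish. This holds for every $j$, which proves the claim.

Apply Lemma 5 to $J^*$ and truncate the series at degree $k$. It follows that $1$ and the $\psi_{jr}$ with $j\in Y$ remain independent modulo $J^*+\mathfrak m^{k+1}$. They all lie in the image of $\mathbb EW$, so
$$1+N\big(m-N(2T+1)\big)\le\dim W\le1+Tm .$$
With $N=2T$, this reads $m\le8T^2+4T$. ∎

### B.4 Periodic angles

Suppose $U^P$ is the identity. For each residue $s$ modulo $P$, use a symbolic head with logits $\langle U^sKx_j,U^iQx_i\rangle$ for all $j\le i$, and values
$$\big(\mathbf 1[j\equiv s]\,(1,Vx_j),\ \ \mathbf 1[j=1]\,(1,x_j)\big).$$
The second block of its attention vector gives the positive weight of the first position, and then $x_1$. From these we obtain the head's softmax denominator. Multiplying the first block by it gives the contribution of the positions $j\equiv s$ to the denominator and numerator of the RoPE head. Summing over $s$ and dividing yields $a_i$. Each operation is smooth where it is used.

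## Appendix C Proofs of Section 5

### C.1 Rearrangements that a network cannot notice

**Lemma 6.** *Consider a decoupled network with $\ell$ layers of at most $r$ heads, a prompt $\bar x$ of length $n$, and $0<\varepsilon\le1$. Let $B_1,\dots,B_G\subset[n-1]$ be disjoint, and let $\bar x^b$ be obtained by permuting the tokens inside $B_b$. Assume one of the following:*

- *$\ell=1$;*
- *each $B_b$ has a twin $B_b^-$, a set of positions that precedes all of $B_b$ and carries the same multiset of tokens, and the $2G$ sets are disjoint.*

*Then, for all but at most $(1+4r/\varepsilon)^\ell$ indices $b$, some $\varepsilon$-perturbed run on $\bar x^b$ has the same output at position $n$ as the exact run on $\bar x$.*

*Proof.* Assume first that there are twins. Let $C_0^b=B_b\cup B_b^-$. Obtain $C_t^b$ from $C_{t-1}^b$ by adding every position at which, in the exact run on $\bar x$, some head of layer $t$ puts mass greater than $\varepsilon/4$ on $C_{t-1}^b$.

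Let $k_t$ be the largest number of sets $C_t^b$ containing a single position, so $k_0\le1$. For one head at one position, the masses of the sets $C_{t-1}^b$ sum to at most $k_{t-1}$. At most $4k_{t-1}/\varepsilon$ of them exceed $\varepsilon/4$. Hence $k_t\le(1+4r/\varepsilon)k_{t-1}$, and $n\in C_\ell^b$ for at most $(1+4r/\varepsilon)^\ell$ indices $b$.

It remains to build a perturbed run on $\bar x^b$ whose states after layer $t$ agree with the exact run on $\bar x$ outside $C_t^b$. This holds for $t=0$. Assume it for $t-1$, and fix a head of layer $t$ and a position $i\notin C_t^b$. The query state at $i$ is the same in both runs. Scale the unnormalized weights of both runs so that the original ones sum to $1$. Let $\gamma\le\varepsilon/4$ be the original mass on $C_{t-1}^b$.

Outside $C_{t-1}^b$, weights and values agree. For a positional head, all weights agree. For a symbolic head, weights can change only on $B_b$. If any position of $B_b$ is visible from $i$, then all of $B_b^-$ is visible. So the new weight on $B_b$ is at most the weight on $B_b^-$, which is at most $\gamma$.

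The new weight on $C_{t-1}^b$ is thus at most $2\gamma$, and its normalized mass is at most $2\gamma/(1+\gamma)\le2\gamma$. Both attention vectors therefore have the form $(1-2\gamma)o+2\gamma z$. Here $o$ is the common weighted average outside $C_{t-1}^b$, and $z$ lies in the unit ball. They differ by at most $4\gamma\le\varepsilon$, so a permitted perturbation makes them equal.

If $\ell=1$, take $C_0^b=B_b$. Only the position $i=n$ matters. It sees all of $B_b$, so the total weight on $B_b$ is unchanged, and the same estimate applies. ∎

### C.2 Proof of Theorem 3

Write $c(k,j)=\min\{1,E(k,j)/Z_*\}$, and let $n$ be the length of the prompt.

**Part 1.** Egerváry's theorem (1931) states that, for a nonnegative square matrix $c$,
$$\max_\pi\sum_jc(\pi(j),j)=\min\Big\{\sum_jp_j+\sum_ks_k\ :\ p,s\ge0,\ \ p_j+s_k\ge c(k,j)\Big\}.$$
Take an optimal pair $p,s$, whose total is $M$.

The positional head gives weight $p_j+M/n$ to slot $j$, and $M/n$ to every other position. The symbolic head gives weight $s_k+M/n$ to each occurrence of $z_k$, and $M/n$ to the query. Their denominators $\Omega_P$ and $\Omega_S$ do not depend on $\pi$. Each token occurs at most twice, so $\Omega_P+\Omega_S\le4M$.

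Both heads take values in $\mathbb R^{m\times m}$ with the $\ell_1$ norm. The value of $z_k$ in slot $j$ is the basis vector indexed by $(k,j)$, and values outside the slots are zero. Let $\chi_{kj}=\mathbf 1[\pi(j)=k]$. The exact attention vectors $a^P$ and $a^S$ satisfy
$$(\Omega_Pa^P+\Omega_Sa^S)_{kj}=(p_j+s_k+2M/n)\,\chi_{kj}.$$
Solving this equation with the perturbed vectors gives estimates $\hat\chi_{kj}$ with
$$\sum_{k,j}c(k,j)\,|\hat\chi_{kj}-\chi_{kj}|\le4\varepsilon M\le\tfrac13 .$$

Let $\tilde\chi_{kj}$ be $3\hat\chi_{kj}-1$ clipped to $[0,1]$. This corrects errors of at most $1/3$ exactly, and multiplies any error by at most $3/2$. So the entries with $c(k,j)=1$ are exact. The others have $E(k,j)=c(k,j)Z_*$, and therefore
$$\sum_{k,j}E(k,j)\,|\tilde\chi_{kj}-\chi_{kj}|\le6\varepsilon MZ_*\le6\varepsilon MZ(\pi).$$
The weights that $H$ gives to the preamble and the query are constants. We thus know its unnormalized token weights to $\ell_1$ error $6\varepsilon MZ(\pi)$. Normalizing gives $A^\pi$ with error at most $12\varepsilon M$.

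**Part 2.** Rename the tokens so that $Z(\mathrm{id})=Z_*$, and let $\sigma$ attain the maximum defining $M$. The fixed points of $\sigma$ contribute at most $\sum_jE(j,j)/Z_*\le1$ to it.

To every other $j$ associate the transposition of slots $j$ and $\sigma(j)$, with weight $c(\sigma(j),j)$. This transposition moves $z_{\sigma(j)}$ to slot $j$. The edges of each cycle of $\sigma$ can be properly coloured with three colours. So there is a family of disjoint transpositions of total weight at least $(M-1)/3$.

Each weight is at most $1$. Greedily form $G$ groups of weight in $[1,2)$, leaving less than $1$ unused. Then $2G+1>(M-1)/3$, so $G>(M-4)/6$.

Let $\pi_b$ be the product of the transpositions in group $b$, and let $B_b$ be its support. In the prompt $\bar x^{\pi_b}$, the slots in $B_b$ have total weight at least $Z_*$ under $H$. All other positions keep their weights, which total at most $Z_*$. So $A^{\pi_b}$ gives mass at least $1/2$ to the tokens $\{z_k:k\in B_b\}$.

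These token sets are disjoint, so $A^{\mathrm{id}}$ gives mass greater than $1/4$ to at most three of them. For at least $G-3$ indices $b$ we therefore have $\|A^{\pi_b}-A^{\mathrm{id}}\|_1\ge1/2$, and no output is within distance less than $1/4$ of both.

The preamble, when present, supplies the twins. Lemma 6 gives $G-3\le(1+4r/\varepsilon)^\ell$, and the claim follows. ∎

### C.3 Proof of Theorem 4

**One mixed head.** We adapt the two-angle construction of Urrutia et al. (2025). With angles $0$ and $\pi/n$, one can realize the logits
$$\beta\Big(\pm\tfrac32+\cos\frac{\pi(n-j)}n\Big)\qquad(j<n),$$
with the plus sign exactly when the symbol at $j$ matches the query. Give the query token the zero key. The last match then has the unique largest logit, and it receives mass at least $0.9$ for large $\beta$. With one-hot values and the $\ell_1$ norm, its coordinate remains the largest under noise $1/4$.

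**Lower bound.** Consider the prompt
$$(a\#0)^G\ (b\#0)^G\ (a\#0)^G\ (a\#1)\ (b\#0)^G\ (a\#),$$
whose answer is $a\#1$. For $k\in[G]$, swap the $k$-th token of the second $a\#0$ block with the $k$-th token of the second $b\#0$ block. Each of these $G$ disjoint swaps changes the answer to $a\#0$. The first two blocks supply twins, so Lemma 6 gives $G\le(1+4r/\varepsilon)^\ell$.

**Upper bound.** Let $g=1+r\lfloor1/(4\varepsilon)\rfloor$. We show by induction that after $t$ layers, each position $i$ can decode from its perturbed state the window of the last $\min\{i,g^t\}$ tokens ending at $i$. This is clear for $t=0$.

In the next layer, let the value at $j$ be the basis vector indexed by $j$ and its window, with the $\ell_1$ norm. Distribute those of the positions
$$i-g^t,\ i-2g^t,\ \dots,\ i-(g-1)g^t$$
that exist among $r$ positional heads, with at most $\lfloor1/(4\varepsilon)\rfloor$ per head. Give each of them mass $3\varepsilon$, which uses at most $3/4$ of the mass of its head.

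Among the coordinates indexed by an assigned position, the correct one is at least $2\varepsilon$ after perturbation, and the others are at most $\varepsilon$. A continuous threshold therefore recovers every assigned window. Together with its own window, position $i$ now knows the last $\min\{i,g^{t+1}\}$ tokens.

After $\lceil\log n/\log g\rceil$ layers the last position knows the whole prompt, and the output map returns the answer. ∎
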